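\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}_{\alpha}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\nul}{null}

\begin{document}

\title{\bf A short proof of the semi-convergence of the APSS method under a sharp condition on the off-diagonal blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill\\
{\bf Abstract.} Aslani and Salkuyeh (arXiv:2208.00814) studied the alternating positive semi-definite splitting (APSS) method for singular three-by-three saddle point systems with a symmetric positive definite leading block $A$ and off-diagonal blocks $B$ and $C$. They showed, by an analysis of four cases, that it is semi-convergent for every positive parameter when the system is consistent and $B$ has full row rank. We give a short, self-contained proof without case distinctions. Their theorem is printed for arbitrary $B$, and we show that it is false in that generality. Our argument gives the exact condition: for positive definite $A$ and a consistent system, the method is semi-convergent if and only if the null space of $B^T$ contains no eigenvector of $C^TC$ belonging to a nonzero eigenvalue.

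\medskip
\noindent{\it Keywords}: singular linear systems, saddle point, APSS iteration, semi-convergence.\\
{\it AMS Subject Classification}: 65F10, 65F50.

\noindent\hrulefill

\section{Introduction}

This note concerns the iterative solution of the block system
\begin{equation}\label{sys}
\cA\bx\equiv
\begin{pmatrix} A & B^T & 0\\ -B & 0 & -C^T\\ 0 & C & 0\end{pmatrix}
\begin{pmatrix}x\\y\\z\end{pmatrix}
=\begin{pmatrix}f\\g\\h\end{pmatrix}\equiv\bb
\end{equation}
of order $N=n+m+l$, with $A\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{m\times n}$ and $C\in\mathbb{R}^{l\times m}$. Throughout, $A$ is \emph{positive definite}, meaning that $\re(u^*Au)>0$ for all nonzero $u\in\mathbb{C}^n$. It need not be symmetric. The matrix $\cA$ may be singular, as it is whenever the rows of $C$ are linearly dependent.

Two-step splitting methods of the kind considered here go back to Peaceman and Rachford \cite{PR}. Bai, Golub and Ng \cite{BGN} introduced the Hermitian and skew-Hermitian splitting (HSS) method, and Benzi and Golub \cite{BG} analysed it for two-by-two saddle point problems. Necessary and sufficient conditions for its convergence on positive semi-definite systems were found by Bai, Golub and Li \cite{BGL}, and Bai \cite{Bai} treated singular systems. Masoudi and Salkuyeh \cite{EPSS} gave sufficient conditions for the semi-convergence of a wider family of methods. For nonsingular systems split into two positive semi-definite parts, they later characterized convergence in terms of the eigenvectors of the iteration matrix \cite{PPS}.

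The APSS method was used for double saddle point problems by Liang and Zhang \cite{LZ}. Salkuyeh, Aslani and Liang \cite{SAL} proved its convergence for nonsingular systems \eqref{sys}, and Chen and Ren \cite{CR} proposed a modification of the induced preconditioner. The singular case is due to Aslani and Salkuyeh \cite[Theorems 2 and 3]{AS}. They state that if $A$ is symmetric positive definite, $B$ is arbitrary and $C$ is rank-deficient, then for every $\alpha>0$ the pseudo-spectral radius of the iteration matrix is less than one and the method is semi-convergent.

That statement needs a correction. Cases 2 and 3 of its proof use that $B$ has full row rank, and Example \ref{ex1} below shows that the conclusion can fail for other $B$. We prove both assertions, for $C$ of any rank, under the condition
\begin{equation}\label{H}
\text{no eigenvector of $C^TC$ with a nonzero eigenvalue lies in $\nul(B^T)$.}\tag{H}
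\end{equation}
If $B$ has full row rank, then $\nul(B^T)=\{0\}$ and \eqref{H} holds trivially. We also show that \eqref{H} is necessary. Our proof therefore covers every instance in which the statement of \cite{AS} is true.

The idea is to examine the half-step taken from an eigenvector of the iteration matrix. If the eigenvalue is not inside the unit circle, the first block of this half-step vanishes. The product of the two parts of the splitting annihilates such a vector, and the eigenvalue equation reduces to one for $\cA$ itself, which can be read off row by row.

Section \ref{sec2} recalls the method. Section \ref{sec3} contains the proof and compares it with the earlier one. Section \ref{sec4} establishes the necessity of \eqref{H} and gives two examples, and Section \ref{sec5} concludes.

\section{Review of the APSS method}\label{sec2}

Write $\cA=\cA_1+\cA_2$, where
\[
\cA_1=\begin{pmatrix} A & B^T & 0\\ -B & 0 & 0\\ 0&0&0\end{pmatrix},\qquad
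\cA_2=\begin{pmatrix} 0&0&0\\ 0&0&-C^T\\ 0&C&0\end{pmatrix}.
\]
For $\bw=(u;v;p)\in\mathbb{C}^N$, partitioned in the same way, block multiplication gives
\begin{equation}\label{facts}
\re(\bw^*\cA_1\bw)=\re(u^*Au),\qquad \re(\bw^*\cA_2\bw)=0,\qquad \cA_2\cA_1\bw=(0;\,0;\,-CBu).
\end{equation}
Fix $\alpha>0$ and let $\cI$ denote the identity of order $N$. By the first two relations, $\alpha\cI+\cA_1$ and $\alpha\cI+\cA_2$ are positive definite, hence nonsingular. Starting from $\bx^{(0)}\in\mathbb{R}^N$, the APSS method \cite{SAL} computes
\begin{equation}\label{apss}
\begin{cases}
(\alpha\cI+\cA_1)\bx^{(k+\frac12)}=(\alpha\cI-\cA_2)\bx^{(k)}+\bb,\\[1mm]
(\alpha\cI+\cA_2)\bx^{(k+1)}=(\alpha\cI-\cA_1)\bx^{(k+\frac12)}+\bb.
\end{cases}
\end{equation}
Any solution $\hat\bx$ of \eqref{sys} is fixed by both half-steps, so
\begin{equation}\label{err}
\bx^{(k)}-\hat\bx=\cT^{\,k}(\bx^{(0)}-\hat\bx),
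\end{equation}
with the iteration matrix
\[
\cT=(\alpha\cI+\cA_2)^{-1}(\alpha\cI-\cA_1)(\alpha\cI+\cA_1)^{-1}(\alpha\cI-\cA_2).
\]
The two middle factors commute, and $(\alpha\cI+\cA_1)(\alpha\cI+\cA_2)-(\alpha\cI-\cA_1)(\alpha\cI-\cA_2)=2\alpha\cA$. Therefore
\begin{equation}\label{fix}
\cI-\cT=2\alpha(\alpha\cI+\cA_2)^{-1}(\alpha\cI+\cA_1)^{-1}\cA.
\end{equation}

\section{The semi-convergence of the APSS method}\label{sec3}

We need one definition and one identity. The only outside result used is the Jordan canonical form.

\begin{definition}
For a consistent system \eqref{sys}, the method \eqref{apss} is \emph{semi-convergent} if $\bx^{(k)}$ tends to a solution for every choice of $\bx^{(0)}$. The \emph{pseudo-spectral radius} $\vartheta(\cT)$ is the largest modulus of an eigenvalue of $\cT$ other than $1$.
\end{definition}

Given $\bx\in\mathbb{C}^N$, let $\bw=(u;v;p)$ be the result of the first half-step from $\bx$ with $\bb=0$. Thus
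\begin{equation}\label{half}
(\alpha\cI+\cA_1)\bw=(\alpha\cI-\cA_2)\bx,\qquad
(\alpha\cI-\cA_1)\bw=(\alpha\cI+\cA_2)\cT\bx.
\end{equation}
We measure vectors in the norm $\|\bx\|_\alpha=\|(\alpha\cI+\cA_2)\bx\|$, where $\|\cdot\|$ is the Euclidean norm.

\begin{lemma}\label{lem}
Let $A$ be positive definite. For $\bx$ and $\bw$ as in \eqref{half},
\begin{equation}\label{energy}
\|\bx\|_\alpha^2-\|\cT\bx\|_\alpha^2=4\alpha\re(u^*Au)\ \ge\ 0.
\end{equation}
\end{lemma}

\begin{proof}
Since $\re(\bx^*\cA_2\bx)=0$, we also have $\|\bx\|_\alpha=\|(\alpha\cI-\cA_2)\bx\|$. By \eqref{half} and \eqref{facts}, the left side of \eqref{energy} is then
\[
\|\alpha\bw+\cA_1\bw\|^2-\|\alpha\bw-\cA_1\bw\|^2=4\alpha\re(\bw^*\cA_1\bw)=4\alpha\re(u^*Au).\qedhere
\]
\end{proof}

\begin{theorem}\label{th1}
Let $A$ be positive definite. Suppose that $B$ has full row rank or, more generally, that \eqref{H} holds. Then $\vartheta(\cT)<1$ for every $\alpha>0$.
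\end{theorem}

\begin{proof}
Suppose that $\cT\bx=\lambda\bx$ with $\bx\ne0$, $|\lambda|\ge1$ and $\lambda\ne1$. The vector $\bw$ in \eqref{half} is nonzero, because $\|(\alpha\cI+\cA_1)\bw\|=\|\bx\|_\alpha$. The left side of \eqref{energy} is at most zero, so $u=0$. Hence $\cA_2\cA_1\bw=0$ by \eqref{facts}.

The matrices $\alpha\cI\pm\cA_2$ commute, so eliminating $\bx$ from \eqref{half} gives
\begin{equation}\label{elim}
(\alpha\cI-\cA_2)(\alpha\cI-\cA_1)\bw=\lambda(\alpha\cI+\cA_2)(\alpha\cI+\cA_1)\bw.
\end{equation}
As $\cA_2\cA_1\bw=0$, this says $\alpha^2\bw-\alpha\cA\bw=\lambda(\alpha^2\bw+\alpha\cA\bw)$, that is,
\[
(1+\lambda)\cA\bw=\alpha(1-\lambda)\bw.
\]
The right side is nonzero, so $\cA\bw=\mu\bw$ for some $\mu\ne0$. With $u=0$, the three block rows read
\begin{equation}\label{rows}
B^Tv=0,\qquad -C^Tp=\mu v,\qquad Cv=\mu p.
\end{equation}
Here $v\ne0$, since otherwise the last row would give $p=0$ and thus $\bw=0$. This is already impossible if $B$ has full row rank. In general, $C^TCv=\mu C^Tp=-\mu^2v$, which contradicts \eqref{H}.
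\end{proof}

\begin{theorem}\label{th2}
Under the hypotheses of Theorem \ref{th1}, the APSS method for a consistent system \eqref{sys} is semi-convergent for every $\alpha>0$.
\end{theorem}

\begin{proof}
By \eqref{energy} the powers of $\cT$ are bounded, so any Jordan block for the eigenvalue $1$ has size one. The powers of all other Jordan blocks tend to zero by Theorem \ref{th1}. Hence $\cT^{\,k}$ converges, and the error \eqref{err} tends to a vector $\be$ with $\cT\be=\be$. By \eqref{fix}, $\cA\be=0$, so the limit $\hat\bx+\be$ of the iterates solves \eqref{sys}.
\end{proof}

\begin{remark}
The proof in \cite{AS} passes to two matrices similar to $\cT$. It invokes Kellogg's lemma, a fact from \cite{Bai} on fixed vectors of contractions, and the index criterion for semi-convergence. It then treats four cases, according to whether $\cA_1$ and $\cA_2$ annihilate an eigenvector, and three of these require separate block computations. Above, the single identity \eqref{energy} bounds the eigenvalues, forces $u=0$ and controls the Jordan blocks at $1$. One computation then replaces the four cases.

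Several ingredients are not new. Identity \eqref{energy} is the calculation underlying Kellogg's lemma \cite{Kel}. The use of the equality case to make the first block vanish appears in Cases 2 and 4 of \cite{AS} and, for HSS, in \cite{BG}. The half-step vector is used to bound eigenvalues in \cite[Theorem 3.1]{PPS}, and Case 4 of \cite{AS} reaches \eqref{elim} in components. The simplification comes from noticing that \eqref{elim} needs no case hypothesis, and that $\cA_2\cA_1\bw=0$ turns it into an eigenvalue equation for $\cA$.
\end{remark}

\section{Necessity of the condition and examples}\label{sec4}

This section is not needed for Theorems \ref{th1} and \ref{th2}. It shows that their hypothesis on $B$ and $C$ cannot be weakened.

\begin{theorem}\label{th3}
Let $A$ be positive definite, let \eqref{sys} be consistent, and suppose that \eqref{H} fails. Then, for every $\alpha>0$, we have $\vartheta(\cT)=1$ and the APSS method is not semi-convergent.
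\end{theorem}

\begin{proof}
Choose $v\neq0$ and $s>0$ with $B^Tv=0$ and $C^TCv=s^2v$. Put $\mu=\mathrm{i}s$ and $\bx=(0;\,v;\,\mu^{-1}Cv)$. Then $\cA_1\bx=0$ and $\cA_2\bx=\mu\bx$, so
\[
\cT\bx=\lambda\bx,\qquad \lambda=\frac{\alpha-\mathrm{i}s}{\alpha+\mathrm{i}s}.
\]
Here $|\lambda|=1$ and $\lambda\ne1$. By \eqref{energy} no eigenvalue has larger modulus, so $\vartheta(\cT)=1$. The sequence $\cT^{\,k}\bx=\lambda^k\bx$ has no limit. Hence the real or the imaginary part of $\bx$, taken as the initial error in \eqref{err}, gives iterates with no limit.
\end{proof}

\begin{remark}
Condition \eqref{H} says precisely that $\cA$ has no nonzero purely imaginary eigenvalue. Indeed, an eigenvector for such an eigenvalue has $u=0$ by \eqref{facts}, so it satisfies \eqref{rows}, which violates \eqref{H}. Conversely, the vector in the last proof satisfies $\cA\bx=\mathrm{i}s\bx$. In this form, \eqref{H} is the counterpart for APSS of the criteria known for HSS \cite{BGL,Bai}.
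\end{remark}

\begin{example}\label{ex1}
Let $n=m=l=2$, $\bb=0$ and
\[
A=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad
B=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
C=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
These data satisfy the printed hypotheses of \cite[Theorems 2 and 3]{AS}. However, $e_2=(0;1)$ satisfies $B^Te_2=0$ and $C^TCe_2=e_2$, so the method is not semi-convergent for any $\alpha>0$. For $\alpha=1$ this can be seen directly. One step of \eqref{apss} maps $(0;\,se_2;\,te_2)$ to $(0;\,te_2;\,-se_2)$, so the iterates starting from $(0;e_2;0)$ cycle with period four.
\end{example}

\begin{example}
Keep $A$ and $B$ from Example \ref{ex1}, and take
\[
C=\begin{pmatrix}1&1\\0&0\end{pmatrix}.
\]
The space $\nul(B^T)$ is spanned by $e_2$, and $C^TCe_2=(1;1)$ is not a multiple of $e_2$. Thus \eqref{H} holds, and the method is semi-convergent for every $\alpha>0$ and every consistent right-hand side. The blocks have the same ranks in the two examples, so ranks alone do not decide semi-convergence.
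\end{example}

\section{Conclusions}\label{sec5}

For consistent systems \eqref{sys} with a positive definite leading block, the APSS method is semi-convergent for all $\alpha>0$ if \eqref{H} holds, and for no $\alpha>0$ otherwise. The proof rests on one norm identity and on the form of the product $\cA_2\cA_1$. It contains the theorem of Aslani and Salkuyeh for $B$ of full row rank, and determines exactly when their conclusion extends to other $B$.

\begin{thebibliography}{99}

\bibitem{AS} H. Aslani, D.K. Salkuyeh, Semi-convergence of the APSS method for a class of nonsymmetric three-by-three singular saddle point problems, arXiv:2208.00814, 2022.

\bibitem{Bai} Z.-Z. Bai, On semi-convergence of Hermitian and skew-Hermitian splitting methods for singular linear systems, Computing 89 (2010) 171--197.

\bibitem{BGL} Z.-Z. Bai, G.H. Golub, C.-K. Li, Convergence properties of preconditioned Hermitian and skew-Hermitian splitting methods for non-Hermitian positive semidefinite matrices, Math. Comp. 76 (2007) 287--298.

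\bibitem{BGN} Z.-Z. Bai, G.H. Golub, M.K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, SIAM J. Matrix Anal. Appl. 24 (2003) 603--626.

\bibitem{BG} M. Benzi, G.H. Golub, A preconditioner for generalized saddle point problems, SIAM J. Matrix Anal. Appl. 26 (2004) 20--41.

\bibitem{CR} F. Chen, B.-C. Ren, A modified alternating positive semidefinite splitting preconditioner for block three-by-three saddle point problems, Electron. Trans. Numer. Anal. 58 (2023) 84--100.

\bibitem{Kel} R.B. Kellogg, Another alternating-direction-implicit method, J. Soc. Indust. Appl. Math. 11 (1963) 976--979.

\bibitem{LZ} Z.-Z. Liang, G.-F. Zhang, Alternating positive semidefinite splitting preconditioners for double saddle point problems, Calcolo 56 (2019), Article 26.

\bibitem{EPSS} M. Masoudi, D.K. Salkuyeh, Semi-convergence of the EPSS method for singular generalized saddle point problems, arXiv:1911.10757, 2019.

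\bibitem{PPS} M. Masoudi, D.K. Salkuyeh, Positive semidefinite and positive semidefinite splitting iteration methods for solving nonsingular positive semidefinite systems, arXiv:2503.02361, 2025.

\bibitem{PR} D.W. Peaceman, H.H. Rachford, Jr., The numerical solution of parabolic and elliptic differential equations, J. Soc. Indust. Appl. Math. 3 (1955) 28--41.

\bibitem{SAL} D.K. Salkuyeh, H. Aslani, Z.-Z. Liang, An alternating positive semidefinite splitting preconditioner for the three-by-three block saddle point problems, Math. Commun. 26 (2021) 177--195.

\end{thebibliography}

\end{document}
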